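\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\textup{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pb}{\overline{\psi}}
\newcommand{\bmin}{\beta_{\min}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal Sample Complexity for Learning Continuous-Action Graphical Games without Smoothness or Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery of the graph of a continuous-action game from noisy black-box payoffs. For $n$ players with at most $d$ in-neighbors and pairwise utilities, Barik and Honorio gave a sample bound of order $r^3d^3\log(rn)$ under eigenvalue and incoherence conditions, where $r$ is the number of retained Fourier terms. We give a polynomial-time method that chooses its queries in advance and allows arbitrary measurable pairwise utilities. If the noise level is $\tau$ and the effect of every edge, clipped at $\kappa\Delta$, has mean square at least $\Delta^2$, the method uses $\mathcal{O}\big((d\kappa^2+\tau^2\Delta^{-2}\log^2\kappa)\log n\big)$ samples. This is optimal in every parameter among non-adaptive methods. The noise term, including its squared logarithm, is also necessary for adaptive methods when $\kappa\le n$. Finally, the pairwise form can be dropped at the cost of a factor $d$ in the noise term.
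\end{abstract}

\section{Introduction}

In many strategic settings the number of participants is large, but each payoff is affected by only a few of them. A \emph{graphical game}~\cite{KLS} records these direct effects in a directed graph. When actions are prices or quantities, the action sets are continuous, and there is seldom a reason to trust a parametric form for the utilities. Even smoothness is doubtful, since undercutting a price or reaching a capacity can make a payoff jump.

\paragraph{Inference in Graphical Games.}
Much of the theory concerns computing Nash equilibria~\cite{KLS} and correlated equilibria~\cite{KKLO}, and the hardness of doing so~\cite{DGP}. In that work the graph is part of the input.

\paragraph{Learning Graphical Games.}
Suppose instead that we have a simulator of a market. It accepts an action for every firm and reports a noisy revenue for every firm. We ask how many runs are needed to find out whose actions affect whose revenues. One run informs us about all the players at once, but they must all share the same joint action. Both facts shape the answer.

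\paragraph{Related Work.}
Discrete games have been learned from observed behavior~\cite{HO,GH} and from exact payoff queries~\cite{FGGS}, and quadratic continuous games from perturbed equilibria~\cite{BH19}. Our starting point is the main theorem of Barik and Honorio~\cite{BH}, who introduced a noisy black box for games with nonparametric pairwise utilities. They expand the utilities in a bounded orthonormal basis, keep $r$ terms, and solve an $\ell_1$-regularized regression. Under eigenvalue, mutual incoherence and minimum weight conditions, their theorem gives the exact graph and approximate payoffs from a sample of order $r^3d^3\log(rn)$.

For one player, the task is nonparametric variable selection. With passive observations, guarantees for sparse additive models depend on smoothness~\cite{RLLW,BS}. Without additivity, Comminges and Dalalyan~\cite{CD} show that the sample size must be exponential in $d$. The closest results with chosen queries are those of Tyagi et al.~\cite{TKGK} and Tyagi and Vyb\'iral~\cite{TV}. The latter treat general interaction patterns with H\"older components by solving a compressed sensing problem at each point of a grid. For $d$ pairwise terms they use $\mathcal{O}(d\log^2n)$ noiseless queries, with a constant that depends on the smoothness, and further repetitions under Gaussian noise.

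We borrow several ideas. Mixing two points according to random signs comes from~\cite{TV}. Trading the number of points against the effort per point on dyadic scales is Levin's work investment strategy (see~\cite{Gold}). Our decoder is a variant of simultaneous orthogonal matching pursuit~\cite{TGS,Baron}. Comparing it with a run restricted to the true support follows~\cite{TG} and parallels the primal-dual witness method~\cite{Wain}. Resampling a random set of coordinates is standard in junta testing~\cite{FKRSS,Blais}, and group testing has been used to find active variables in Bayesian optimization~\cite{HHPN}. Jamieson, Haas and Recht~\cite{JHR} show that finding a rare biased coin costs an extra logarithm if every coin is flipped equally often, and that adaptivity avoids this cost. We show that in a game such a logarithm must be paid at logarithmically many scales, even by adaptive methods.

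\paragraph{Contribution.}
We use the black box to choose the joint actions, and keep only a minimum strength condition on the edges. The results are as follows.
\begin{enumerate}
\item {\bf Correctness -} The graph is recovered exactly, with no basis, smoothness, eigenvalue or incoherence condition (Theorem~\ref{thm:main}). Pairwise decomposability can be removed as well (Theorem~\ref{thm:general}).
\item {\bf Computational efficiency -} Decoding $N$ samples takes $\mathcal{O}(dn^2N)$ arithmetic operations.
\item {\bf Sample complexity -} The bound is linear in $d$, logarithmic in $n$, and independent of the dimension of the actions. In the Fourier model of~\cite{BH} it gives an optimal rate for the graph that does not involve $r$ (Corollary~\ref{cor:fourier}).
\item {\bf Optimality -} For pairwise games we determine the non-adaptive sample complexity up to absolute constants. We do the same for adaptive methods when $\kappa\le n$ and either $d$ is bounded or the noise term dominates (Theorem~\ref{thm:lower}).
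\end{enumerate}
The theorem of~\cite{BH} is stated for any data set that satisfies its matrix conditions, whereas we select the data set. Some such freedom is needed: with independent uniform joint actions, no bound free of $r$ exists (Proposition~\ref{prop:passive}).

\section{Preliminaries}

This section fixes the notation, the class of games and the observations.

\subsection{Notation}
The players are $1,\dots,n$. Player $i$ has in-neighbors $S_i$, with $i\notin S_i$ and $|S_i|\le d$, where $1\le d<n$. We put $\bar S_i=S_i\cup\{i\}$ and call the remaining players non-neighbors. For a matrix $\Xi$, we write $\Xi_j$ for a column and $\Xi_U$ for a set of columns. The norm $\norm{\cdot}$ is Euclidean, $t_+=\max\{t,0\}$, and $\log$ is the natural logarithm. The constants $c,c_1,n_0$ and those hidden in $\mathcal{O}$ and $\Omega$ are positive and absolute.

A variable $X$ is $s$-sub-Gaussian if $\E e^{tX}\le e^{t^2s^2/2}$ for all real $t$. Such a variable satisfies $\prob(X>t)\le e^{-t^2/(2s^2)}$ for $t\ge0$, and $\E e^{X^2/(4s^2)}\le\sqrt2$. For a sum $X$ of independent indicators we use the Chernoff bounds
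\begin{equation}\label{eq:chernoff}
\E e^{X}\le e^{(e-1)\E X},\qquad \prob(X<M)\le e^{-M/4}\quad\text{if }\E X\ge 2M .
\end{equation}

\subsection{Model}
Each player chooses an action $x_i$ from a Borel subset of a Euclidean space. The utility $u_i(x)$ is a measurable real function of $x_{\bar S_i}$. The game is \emph{pairwise} if
\begin{equation}\label{eq:pairwise}
u_i(x)=\sum_{j\in S_i}u_{ij}(x_i,x_j)\qquad\text{for every }i .
\end{equation}
Fix any distribution $Q$ on pairs $(x,x')$ of joint actions from which we can sample. The \emph{effect} of $j$ on $i$ is the random variable
\[
\theta_{ij}=u_i(x'_j,x_{-j})-u_i(x),\qquad (x,x')\sim Q .
\]
For example, $x$ and $x'$ may be independent and uniform. Alternatively, $x$ may be one known Nash equilibrium and $x'$ a vector of random deviations. We assume no independence within $Q$.

\subsection{Sampling Mechanism}
A \emph{sample}, or query, consists of a joint action $x$ and the answers
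\[
\widetilde u_i(x)=u_i(x)+w_i,\qquad i=1,\dots,n .
\]
The noise is drawn afresh at each query. Each $w_i$ is $\tau$-sub-Gaussian for a known $\tau>0$, and its law depends on $x$ only through $x_{\bar S_i}$. The noises of different players may be dependent. This covers the mechanism of~\cite{BH}, as explained in Section~\ref{sec:payoffs}.

\paragraph{Estimation.}
A method makes $N$ queries and outputs a graph. It may be randomized, and it knows $d$, $\tau$ and the parameters of Assumption~\ref{ass:strength} below. It is \emph{non-adaptive} if it chooses all its queries before seeing any answer.

\section{Theoretical Results}

We first describe the method for pairwise games. Its inputs are $q\in\{1,2\}$, $\Delta>0$, $\kappa\ge2$ and a failure probability $\eta\in(0,1)$. With $K$ a sufficiently large absolute constant, set
\[
L=\lceil q\log_2\kappa\rceil+1,\quad M=\Big\lceil12\log\frac{2n}{\eta}\Big\rceil,\quad
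\mu_\ell=2^{(\ell-2)/q}\Delta,\quad m_\ell=\Big\lceil K\Big(d+\frac{\ell\tau^2}{\mu_\ell^2}\Big)\Big\rceil .
\]

For each \emph{level} $\ell=1,\dots,L$ we form $2^\ell M$ \emph{blocks}, all independent. A block draws $(x,x')\sim Q$ and an independent uniform matrix $\Xi\in\{\pm1\}^{m_\ell\times n}$. For a sign vector $\xi$, let $x^\xi$ be the joint action in which $j$ plays $x_j$ if $\xi_j=1$ and $x'_j$ otherwise. For every row $\xi$ of $\Xi$ we query $x^\xi$ and $x^{-\xi}$.

For player $i$, let $y\in\mathbb{R}^{m_\ell}$ collect the numbers $\xi_i\widetilde u_i(x^{\xi_i\xi})$ of a block. By~\eqref{eq:pairwise},
$u_i(x^{\xi_i\xi})=u_i(x)+\sum_{j\in S_i}\theta_{ij}(1-\xi_i\xi_j)/2$. Hence
\begin{equation}\label{eq:linear}
y=\sum_{j\in\bar S_i}v_j\Xi_j+w,\qquad v_j=-\frac{\theta_{ij}}2\ \ (j\in S_i),\qquad v_i=u_i(x)+\sum_{j\in S_i}\frac{\theta_{ij}}2 .
\end{equation}
Given $(x,x')$ and $\Xi$, the entries of $w$ are independent and $\tau$-sub-Gaussian. Each block is therefore an exact sparse linear model. A single block may be too small to reveal its support, so we pool evidence across blocks.

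For a set $U\ni i$, let $P_U^\perp$ project onto the orthogonal complement of the columns of $\Xi_U$. Put
\[
y^\perp=P_U^\perp y,\qquad Z_j=\inner{\Xi_j}{y^\perp}/\norm{y^\perp},
\]
with $Z_j=0$ if $y^\perp=0$. Call a block of level $\ell$ \emph{loud} if $\norm{y^\perp}>15\tau\sqrt{\max\{m_\ell,\ell\}}$, and \emph{quiet} otherwise. Define
\begin{equation}\label{eq:score}
s_j=\begin{cases}\frac14Z_j^2-1&\text{in a loud block,}\\[2pt] \frac14\big(|Z_j|-4\sqrt\ell\big)_+^2&\text{in a quiet block,}\end{cases}
\qquad T_j(U)=\sum_{\text{blocks}}s_j-\frac M2 .
\end{equation}
The \emph{greedy rule} starts from $U=\{i\}$. While $|U|\le d$ and some $j\notin U$ has $T_j(U)>0$, it adds the smallest such $j$ to $U$. It returns $\widehat S_i=U\setminus\{i\}$.

\subsection{Assumptions}
We need one assumption, which excludes edges of arbitrarily small effect.

\begin{assumption}\label{ass:strength}
For every $i$ and every $j\in S_i$, we have $\E\min\{|\theta_{ij}|,\kappa\Delta\}^q\ge\Delta^q$.
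\end{assumption}

The parameter $\kappa$ limits how much of the strength may come from rare actions: an edge can be invisible outside a set of probability $\kappa^{-q}$. If $|u_i|\le B$ and $\E|\theta_{ij}|^q\ge\Delta^q$, the assumption holds with $\kappa=4B/\Delta$. For independent uniform $x$ and $x'$, we have $\E\theta_{ij}^2=2\,\E\operatorname{Var}(u_i\mid x_{-j})$, which is twice the relevance measure of~\cite{CD}. The minimum weight condition of~\cite{BH} leads to the case $q=1$. Write
\[
\Phi_1(\kappa)=1,\qquad \Phi_2(\kappa)=\log^2\kappa .
\]

\begin{lemma}\label{lem:levels}
Under Assumption~\ref{ass:strength}, every edge satisfies $\sum_{\ell=1}^L2^\ell\,\prob(|\theta_{ij}|\ge\mu_\ell)\ge2$. Moreover, $\sum_{\ell=1}^L2^\ell\le8\kappa^q$ and $\sum_{\ell=1}^L\ell2^\ell\mu_\ell^{-2}=\mathcal{O}(\Phi_q(\kappa)/\Delta^2)$.
\end{lemma}
(The proof is in Appendix~\ref{app:levels}.)

\subsection{Greedy Witness Method}\label{sec:witness}
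The \emph{witness run} for player $i$ is the greedy rule with its candidates restricted to $S_i$. We show that the actual run coincides with the witness run, and then that the witness run collects all of $S_i$.

\begin{theorem}\label{thm:main}
Consider a pairwise game that satisfies Assumption~\ref{ass:strength}. The method above is non-adaptive, and uses
\begin{equation}\label{eq:main}
N=\mathcal{O}\Big(\Big(d\kappa^q+\frac{\tau^2}{\Delta^2}\,\Phi_q(\kappa)\Big)\log\frac n\eta\Big)
\end{equation}
samples and $\mathcal{O}(dn^2N)$ arithmetic operations. With probability at least $1-\eta$, the following hold for all players $i$ at once.
\begin{enumerate}
\item No non-neighbor of $i$ is selected.
\item Every in-neighbor of $i$ is selected, so the graph is recovered exactly.
\end{enumerate}
\end{theorem}

Fix $i$. The witness run never reads the signs of a non-neighbor, and this gives the first lemma.

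\begin{lemma}\label{lem:null}
With probability at least $1-n^2e^{-M/4}$, we have $T_j(U)\le0$ for every non-neighbor $j$ and every set $U$ visited by the witness run.
\end{lemma}
(The proof is in Appendix~\ref{app:null}.)

The neighbors are harder to handle. Effects are unbounded, so one neighbor can mask another, and the dominant neighbor can change from block to block. We therefore bound the total score of the neighbors not yet found. Call $j$ \emph{active} in a block of level $\ell$ if $|\theta_{ij}|\ge\mu_\ell$.

\begin{lemma}\label{lem:block}
Fix a nonempty $R\subseteq S_i$ and let $U=\bar S_i\setminus R$. In a block of level $\ell$, let $G=\sum_{j\in R}s_j$, and let $a$ be the number of active members of $R$. Then
\[
\E\big[e^{-G}\mid x,x'\big]\le e^{-a}\big(1+e^{-4\ell}\big).
\]
\end{lemma}
(The proof is in Appendix~\ref{app:block}.)

\begin{proof}[Proof of Theorem~\ref{thm:main}]
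By Lemma~\ref{lem:levels}, each neighbor is active in at least $2M$ blocks in expectation. By~\eqref{eq:chernoff}, each is active in at least $M$ blocks, except with total probability $de^{-M/4}$. Condition on pairs $(x,x')$ with this property. The blocks remain independent, and
\begin{equation}\label{eq:small}
\sum_{\ell\ge1}2^\ell Me^{-4\ell}\le0.04M .
\end{equation}
For a fixed nonempty $R\subseteq S_i$, the numbers $a$ sum over the blocks to at least $|R|M$. Markov's inequality and Lemma~\ref{lem:block} give
\[
\prob\Big(\sum_{j\in R}T_j(\bar S_i\setminus R)\le0\Big)\le\exp\Big(\frac{|R|M}2-|R|M+0.04M\Big)\le e^{-|R|M/4}.
\]
The sum of these bounds over $R$ is at most $\sum_{k\ge1}(de^{-M/4})^k\le2de^{-M/4}$. Outside these events, whenever some neighbors are missing from $U$, one of them has $T_j(U)>0$. The witness run then ends at $\bar S_i$.

On the event of Lemma~\ref{lem:null}, the actual run and the witness run have the same eligible candidates at each step, by induction. Thus $\widehat S_i=S_i$. Summed over the players, the failure probability is at most $n(n^2+3d)e^{-M/4}\le\eta$.

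The number of queries is $\sum_\ell2^{\ell+1}Mm_\ell$, which is~\eqref{eq:main} by Lemma~\ref{lem:levels}. One greedy step costs $\mathcal{O}(dN)$ operations for the Gram--Schmidt updates and $\mathcal{O}(nN)$ for the inner products. There are at most $d$ steps per player.
\end{proof}

\subsection{General Utilities}
Without~\eqref{eq:pairwise} there is no linear model in a block. We can instead let a sparse random set of players deviate, and test whether the payoff changes. The same witness argument then applies.

\begin{theorem}\label{thm:general}
There is a non-adaptive method that recovers the graph of every graphical game satisfying Assumption~\ref{ass:strength}, pairwise or not, with probability at least $1-\eta$. It uses
\[
N=\mathcal{O}\Big(d\Big(\kappa^q+\frac{\tau^2}{\Delta^2}\,\Phi_q(\kappa)\Big)\log\frac n\eta\Big)
\]
samples and $\mathcal{O}(dn^2N)$ arithmetic operations.
\end{theorem}
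(The method and the proof are in Appendix~\ref{app:general}.)

\subsection{Lower Bounds}
In this subsection all action sets are $[0,1]$, the points $x$ and $x'$ are independent and uniform, and the noises are independent $\mathcal{N}(0,\tau^2)$ variables.

\begin{theorem}\label{thm:lower}
Let $n\ge n_0$, $1\le d\le n/2$, $\kappa\ge8$ and $\tau,\Delta>0$. Suppose that a method with $N$ queries recovers the graph with probability at least $3/4$ for every pairwise game satisfying Assumption~\ref{ass:strength}.
\begin{enumerate}
\item If it is non-adaptive, then $N\ge c\big(d\kappa^q+\tau^2\Delta^{-2}\Phi_q(\kappa)\big)\log n$.
\item Even if it is adaptive, $N\ge c\big(\kappa^q+\tau^2\Delta^{-2}\Phi_q(\min\{\kappa,n\})\big)\log n$.
\item If its guarantee extends to games that are not pairwise, then also $N\ge c\,d\,\tau^2\Delta^{-2}\log(n/d)$, even if it is adaptive.
\end{enumerate}
\end{theorem}

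Claim 1 matches Theorem~\ref{thm:main} with $\eta=1/4$. For $d\le\sqrt n$, claims 1 and 3 show that Theorem~\ref{thm:general} is optimal among non-adaptive methods when $q=1$, and within a factor $\mathcal{O}(\log^2\kappa)$ when $q=2$.

The next four lemmas concern a method as in the theorem. The first is a routine use of Fano's inequality. The second hides a weak neighbor behind $d-1$ strong ones.

\begin{lemma}\label{lem:fano}
We have $N\ge c\,\tau^2\Delta^{-2}\log n$, and claim 3 holds.
\end{lemma}
(The proof is in Appendix~\ref{app:fano}.)

\begin{lemma}\label{lem:mask}
If the method is non-adaptive, then $N\ge\frac1{16}d\kappa^q\log n$.
\end{lemma}
(The proof is in Appendix~\ref{app:mask}.)

The remaining bounds use a random game that we call a \emph{hub prior}. Partition $[0,1]$ into equal intervals, called \emph{cells}. A \emph{random set of density $p$} contains each cell independently with probability $p$. Player $1$ is the hub. From the other players take at most $\log_2n$ disjoint groups, each of size at least $3\sqrt n$. Each group has a density $p\le1/4$ and a height $h=\Delta p^{-1/q}\le\kappa\Delta$. Independently, each member $i$ receives a fair bit $\omega_i$, a random set $A_i$ of density $p$, and the utility
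\[
u_i(x)=\omega_i\,h\,\ind\{x_1\in A_i\}.
\]
All other utilities are zero. If $\omega_i=1$, then $\E|\theta_{i1}|^q=2|A_i|(1-|A_i|)h^q$, where $|A_i|$ is Lebesgue measure. As the partition is refined, this tends in probability to $2(1-p)\Delta^q>\Delta^q$. We fix a partition so fine that Assumption~\ref{ass:strength} holds with probability at least $0.99$.

Let $x^1,\dots,x^N$ be the queries. With $A_i$ integrated out, the likelihood ratio of $\omega_i=1$ to $\omega_i=0$ is
\begin{equation}\label{eq:LR}
\Lambda_i=\prod_{\text{cells }a}(1-p+pX_{a,i}),\qquad
X_{a,i}=\exp\sum_{t:\,x_1^t\in a}\Big(\frac{h\,\widetilde u_i(x^t)}{\tau^2}-\frac{h^2}{2\tau^2}\Big).
\end{equation}
Call a member \emph{null} if $\omega_i=0$. For a given group, let $z$ be the number of its null members, let $\avg$ denote the average over them, and put $W=\avg(-\log\Lambda_i)$. Thus $W$ is the average evidence against an absent edge. A correct method must gather much of it.

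\begin{lemma}\label{lem:need}
There is a value of $\omega$ for which every group has $z\ge\sqrt n$ and $\E[W\mid\omega]\ge\frac15\log n$.
\end{lemma}
(The proof is in Appendix~\ref{app:need}.)

On the other hand, cells that the hub visits only briefly supply almost no evidence.

\begin{lemma}\label{lem:supply}
Let $H\ge8$. Fix $\omega$ and a group with $z\ge1$, $p\le2^{-H}$ and $\lambda=h^2/\tau^2\le1$. Let $J$ be the number of cells that the hub visits at least $k=H/(16\lambda)$ times. If the method is non-adaptive, or if $z\ge2^H$, then
\[
\E[W\mid\omega]\le3p\,\E[J\mid\omega]+c_1e^{-H/12}p\lambda N .
\]
\end{lemma}
(The proof is in Appendix~\ref{app:supply}.)

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First take one group with $p=\kappa^{-q}$. An unvisited cell contributes nothing to $W$, and a visited cell contributes at most $-\log(1-p)\le2p$. So $W\le2pN$, and Lemma~\ref{lem:need} gives
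\begin{equation}\label{eq:rare}
N\ge\tfrac1{10}\kappa^q\log n .
\end{equation}
In view of Lemmas~\ref{lem:fano} and~\ref{lem:mask}, it remains to prove for $q=2$ that $N\ge c\,\tau^2\Delta^{-2}\log^2(\kappa')\log n$. Here $\kappa'=\kappa$ in the non-adaptive case and $\kappa'=\min\{\kappa,n\}$ in the adaptive case.

Let $H=\lfloor\frac12\log_2\kappa'\rfloor$. If $H<8$, Lemma~\ref{lem:fano} suffices. If $\tau<2^H\Delta$, then $\tau^2\Delta^{-2}\log^2\kappa'\le\kappa'\log^2\kappa'\le\kappa^2$, and~\eqref{eq:rare} suffices. Otherwise consider the densities $p_\ell=2^{-\ell}$ for $H<\ell\le2H$. Their heights are at most $2^H\Delta\le\min\{\kappa\Delta,\tau\}$. With $\lambda_\ell,k_\ell,J_\ell$ as in Lemma~\ref{lem:supply}, we have $\lambda_\ell\le1$ and $p_\ell\lambda_\ell=\Delta^2/\tau^2$.

In the adaptive case, use one prior with a group of size $\lfloor(n-1)/H\rfloor$ for each $\ell$, and condition on the $\omega$ of Lemma~\ref{lem:need}. Every group then has $z\ge\sqrt n\ge2^H$. In the non-adaptive case, use a separate one-group prior for each $\ell$, all with the same partition; the law of the queries is the same under all of them. In both cases Lemmas~\ref{lem:need} and~\ref{lem:supply} give, under a single law of the queries,
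\[
\tfrac15\log n\le3p_\ell\,\E J_\ell+c_1e^{-H/12}\Delta^2N/\tau^2\qquad(H<\ell\le2H).
\]
If the last term is at least $\frac1{10}\log n$, we are done, because $e^{H/12}\ge H^2/288$. Otherwise $\E J_\ell\ge\log n/(30p_\ell)$ for every $\ell$. The thresholds $k_\ell$ form a geometric sequence with ratio $1/2$. Hence the thresholds reached by any one cell sum to at most twice its number of visits, and
\[
2N\ge\sum_{\ell=H+1}^{2H}k_\ell\,\E J_\ell\ge\frac{H^2\tau^2\log n}{480\,\Delta^2}.\qedhere
\]
\end{proof}

\subsection{Recovering Structure and Payoffs in the Fourier Model}\label{sec:payoffs}
We now specialize to the model of~\cite{BH}. The players share an action set with uniform probability measure $\nu$, and $u_{ij}=\sum_{k\ge1}\beta_{ijk}\psi_k$. The functions $\psi_k$ are orthonormal in $L^2(\nu\otimes\nu)$ and bounded by $\pb$. For every $i$,
\[
\sum_{j}\sum_{k\ge1}|\beta_{ijk}|\le C,\qquad \sum_j\sum_{k>r}|\beta_{ijk}|\le\delta .
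\]
At each query the black box adds independent $\sigma$-sub-Gaussian noise to every basis value. The payoff noise is then $\sigma(\sum_{j,k}\beta_{ijk}^2)^{1/2}$-sub-Gaussian, so we may take $\tau=\sigma C$.

A term that depends on $x_i$ alone cannot be attributed to any neighbor. We therefore take each $\psi_k$ to be either a function of its first argument alone, or \emph{centered}, meaning that $\int\psi_k(a,b)\,\nu(db)=0$ for all $a$. Product Fourier bases have this property.

\begin{corollary}\label{cor:fourier}
Suppose that every edge has a centered coefficient with $|\beta_{ijk}|\ge\bmin$, at any index $k$. Let $\bar r=\min\{r+\delta/\bmin,\ C/\bmin\}$.
\begin{enumerate}
\item The graph is recovered with probability at least $1-\eta$ from
\[
N=\mathcal{O}\Big(\pb^2\Big(d\bar r+\frac{\sigma^2C^2}{\bmin^2}\Big)\log\frac n\eta\Big)
\]
samples. In particular, $\mathcal{O}\big(\pb^2(1+\sigma^2)C^2\bmin^{-2}\log(n/\eta)\big)$ samples suffice for all $r$ and $d$.
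\item For $n\ge n_0$, $d\ge2$ and $\bmin\le C/2$, success probability $3/4$ requires $\Omega(\sigma^2C^2\bmin^{-2}\log n)$ samples in the worst case. This holds with $\pb=1$ and for adaptive methods.
\item Let $\epsilon\ge2\pb\delta$ be positive. Given the graph, $\mathcal{O}\big(\pb^2r^2d^2(\pb^2+\sigma^2C^2/\epsilon^2)\log(rn/\eta)\big)$ further non-adaptive samples give estimates with $\max_i\sup_x|\widehat u_i(x)-u_i(x)|\le\epsilon$, with probability at least $1-\eta$.
\end{enumerate}
\end{corollary}
(The proof is in Appendix~\ref{app:fourier}.)

Claims 1 and 2 match when $\pb$ and $1/\sigma$ are bounded. For comparison, the bound stated in~\cite{BH} is $\mathcal{O}(\pb^2\sigma^2C^2\delta r^3d^3\epsilon^{-2}\log(rn))$. The conditions there on the regularizer and the minimum weight also require $N=\Omega\big(d\,\pb^2\sigma^2C^2C_{\min}^{-2}\bmin^{-2}\log(n-d)\big)$, where $C_{\min}$ is the assumed eigenvalue bound. Claim 3 is ordinary least squares. It implies that every Nash equilibrium of the estimated game is a $2\epsilon$-equilibrium of the true game.

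The absence of $r$ from the second bound in claim 1 depends on choosing the queries.

\begin{proposition}\label{prop:passive}
Take the product Walsh basis on $[0,1]^2$, with $n=3$, $d=1$ and $C=\bmin=1$. For no finite $N$ can a method recover the graph of every such game with probability $3/4$ from $N$ independent uniform joint actions, even without noise.
\end{proposition}
(The proof is in Appendix~\ref{app:passive}.)

\section{Conclusion}
With black-box payoffs, the graph of a game can be learned without approximating its utilities. For pairwise games under a mean-square strength condition, the non-adaptive sample complexity is $\Theta\big((d\kappa^2+\tau^2\Delta^{-2}\log^2\kappa)\log n\big)$, and a polynomial-time method attains it. We have not determined whether adaptivity can reduce the term $d\kappa^q$, or the noise term when $\kappa$ is superpolynomial in $n$. The exact logarithmic factor for games that are not pairwise is also open when $q=2$.

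\appendix

\section{Proof of Lemma \ref{lem:levels}}\label{app:levels}
\begin{proof}
Let $X=\min\{|\theta_{ij}|/\Delta,\kappa\}^q$, so that $0\le X\le2^{L-1}$ and $\E X\ge1$. We have
\[
X\le\frac12+\sum_{\ell=1}^L2^{\ell-2}\,\ind\{X\ge2^{\ell-2}\}.
\]
This is clear for $X<1/2$. If $2^{k-2}\le X\le2^{k-1}$ with $1\le k\le L$, the right side is at least $2^{k-1}$. Since $X\ge2^{\ell-2}$ implies $|\theta_{ij}|\ge\mu_\ell$, taking expectations proves the first claim.

The second claim follows from $2^L\le4\kappa^q$. The last sum equals $16\Delta^{-2}\sum_\ell\ell2^{-\ell}\le32\Delta^{-2}$ when $q=1$. It equals $4\Delta^{-2}\sum_\ell\ell\le4L^2\Delta^{-2}$ when $q=2$, and $L\le4\log_2\kappa$.
\end{proof}

\section{Proof of Lemma \ref{lem:null}}\label{app:null}
\begin{proof}
Condition on $(x,x')$, $\Xi_{\bar S_i}$ and $y$ in every block. This determines the witness run and, for each set it visits, the residuals and the loud blocks. The law of $y$ does not involve the signs of a non-neighbor $j$, so these signs are still independent and uniform. For a visited set $U$, the variables $Z_j$ are therefore independent across blocks and $1$-sub-Gaussian.

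In a loud block, $\E e^{s_j}\le\sqrt2/e<1$. In a quiet block, the inequality $(|Z|-t)^2\le Z^2-t^2$ for $|Z|\ge t\ge0$ gives $e^{s_j}\le1+e^{Z_j^2/4-4\ell}$. Hence $\E e^{s_j}\le1+\sqrt2e^{-4\ell}$. By~\eqref{eq:small} and Markov's inequality,
\[
\prob(T_j(U)>0)\le\exp(0.06M-M/2)\le e^{-M/4}.
\]
There are at most $d+1\le n$ visited sets and fewer than $n$ non-neighbors.
\end{proof}

\section{Proof of Lemma \ref{lem:block}}\label{app:block}
\begin{proof}
Condition on $(x,x')$, so that $v$ in~\eqref{eq:linear} is fixed. Write
\[
m=m_\ell,\qquad\mu=\mu_\ell,\qquad\bar m=\max\{m,\ell\},\qquad\vartheta=\tau\sqrt{\bar m/m}.
\]
The block is loud exactly when $\norm{y^\perp}>15\vartheta\sqrt m$. A quiet block has $G\ge0$, and a loud block has $G\ge\norm{Z_R}^2/4-d$. In particular $G\ge-d$ always.

Let $E_1$ be the event that the smallest singular value of $\Xi_{\bar S_i}$ is at least $\sqrt m/2$. By~\cite[Theorem 5.39]{Ver}, an $m\times k$ matrix of independent uniform signs has smallest singular value at least $\sqrt m-c_2\sqrt k-t$ with probability at least $1-2e^{-c_3t^2}$, for all $t\ge0$ and absolute constants $c_2,c_3>0$. Since $m\ge Kd$, taking $t=\sqrt m/4$ gives $\prob(E_1^c)\le2e^{-c_3m/16}$ for large $K$.

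Let $E_2$ be the event $\norm w\le5\vartheta\sqrt m$. From $\E e^{\norm w^2/(4\tau^2)}\le2^{m/2}$ we get $\prob(E_2^c)\le2^{m/2}e^{-25\bar m/4}\le e^{-5\bar m}$. We choose $K\ge1920^2$ so large that
\begin{equation}\label{eq:bad}
e^d\,\prob(E_1^c\cup E_2^c)\le e^{-3d}.
\end{equation}

For $A\subseteq R$ put $g_A=P_U^\perp\Xi_Av_A$. Then $y^\perp=g_R+P_U^\perp w$. On $E_1$,
\begin{equation}\label{eq:gA}
\norm{g_A}=\min_b\norm{\Xi_Av_A-\Xi_Ub}\ge\tfrac12\sqrt m\,\norm{v_A}.
\end{equation}
Suppose that $E_2$ holds and the block is loud. Then $\norm{g_R}>10\vartheta\sqrt m\ge2\norm w$. Consequently $\inner{g_R}{y^\perp}\ge\norm{g_R}^2/2$ and $\norm{y^\perp}\le3\norm{g_R}/2$. Since $\inner{v_R}{Z_R}=\inner{g_R}{y^\perp}/\norm{y^\perp}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:loud}
\norm{Z_R}\ge\frac{\norm{g_R}}{3\norm{v_R}}\qquad\text{for a loud block on }E_2 .
\end{equation}

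\emph{Case 1: $\norm{v_R}>40\vartheta$.} On $E_1\cap E_2$, inequality~\eqref{eq:gA} gives $\norm{g_R}>20\vartheta\sqrt m$, so the block is loud. By~\eqref{eq:gA} and~\eqref{eq:loud}, $\norm{Z_R}\ge\sqrt m/6$, and so $G\ge m/144-d\ge3d$. With~\eqref{eq:bad}, $\E e^{-G}\le2e^{-3d}\le e^{-a}$.

In the other two cases $\norm{v_R}\le40\vartheta$. A loud block on $E_2$ then has $\norm{Z_R}\ge\sqrt m/12$ by~\eqref{eq:loud}. Therefore
\begin{equation}\label{eq:nonneg}
\text{on }E_2:\qquad G\ge0,\quad\text{and}\quad G\ge m/576-d\ge3d\ \text{ if the block is loud.}
\end{equation}

\emph{Case 2: $\norm{v_R}\le40\vartheta$ and $a=0$.} By~\eqref{eq:nonneg}, $\E e^{-G}\le1+e^{d-5\bar m}\le1+e^{-4\ell}$.

\emph{Case 3: $\norm{v_R}\le40\vartheta$ and $a\ge1$.} Here $\mu\le80\vartheta$, so $K\ell\tau^2\le m\mu^2\le6400\tau^2\bar m$. This forces $\bar m>\ell$, hence $\bar m=m$ and $\vartheta=\tau$. Let $A$ be the set of active members of $R$. Then
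\begin{equation}\label{eq:vA}
\sqrt m\,\norm{v_A}\ge\tfrac12\mu\sqrt{ma}\ge\tfrac12\tau\sqrt{K\ell a}\ge960\,\tau\sqrt{\ell a}.
\end{equation}
With $\zeta=\Xi_{R\setminus A}v_{R\setminus A}+w$, we have
\[
\inner{\Xi_Av_A}{y^\perp}=\norm{g_A}^2+\inner{g_A}{\zeta}.
\]
Condition on $\Xi_{U\cup A}$, which fixes $g_A$. Integrating first over $w$ and then over the remaining signs shows that $\inner{g_A}\zeta$ is sub-Gaussian with parameter $\norm{g_A}(\norm{v_{R\setminus A}}^2+\tau^2)^{1/2}\le41\tau\norm{g_A}$. So the event
\[
E_3=\big\{\inner{g_A}\zeta\ge-101\,\tau\sqrt a\,\norm{g_A}\big\}
\]
fails with probability at most $e^{-3a}$.

On $E_1\cap E_3$, inequalities~\eqref{eq:gA} and~\eqref{eq:vA} give $\norm{g_A}\ge480\tau\sqrt a$. Thus $\inner{\Xi_Av_A}{y^\perp}\ge\norm{g_A}^2/2\ge m\norm{v_A}^2/8$. If the block is also quiet, then
\[
\norm{Z_A}\ge\frac{\inner{\Xi_Av_A}{y^\perp}}{\norm{v_A}\,\norm{y^\perp}}\ge\frac{\sqrt m\,\norm{v_A}}{120\tau}\ge8\sqrt{\ell a}.
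\]
The triangle inequality then gives $G\ge\frac14(\norm{Z_A}-4\sqrt{\ell a})^2\ge4\ell a$. Together with~\eqref{eq:nonneg}, this shows that $G\ge3a$ on $E_1\cap E_2\cap E_3$. On $(E_1\cap E_2)\setminus E_3$ we still have $G\ge0$. By~\eqref{eq:bad},
\[
\E e^{-G}\le e^{-3a}+e^{-3a}+e^{-3d}\le3e^{-3a}\le e^{-a}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
\begin{proof}
Keep $L$, $M$ and $\mu_\ell$. Level $\ell$ now has $8d2^\ell M$ independent blocks. A block draws $(x,x')\sim Q$ and, independently, a set $I$ that contains each player independently with probability $1/(4d)$. It queries $x$ and $(x'_I,x_{-I})$, each $\lceil160\ell\tau^2/\mu_\ell^2\rceil$ times. Lemma~\ref{lem:levels} gives the stated $N$.

Fix $i$. Call a block \emph{positive} if the two average payoffs of $i$ differ by more than $\mu_\ell/2$. The noise in this difference is sub-Gaussian with squared parameter at most $\mu_\ell^2/(80\ell)$. Its absolute value therefore reaches $\mu_\ell/2$ with conditional probability at most $2e^{-10\ell}$. For $U\ni i$, let $\mathcal{P}(U)$ be the set of positive blocks with $I\cap U=\emptyset$. Run the greedy rule with
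\[
T_j(U)=\#\{\text{blocks in }\mathcal{P}(U)\text{ with }j\in I\}-\frac{|\mathcal{P}(U)|}{2d}-\frac M4 .
\]
Each step costs $\mathcal{O}(nN)$ operations.

\emph{Non-neighbors.} Condition on the pairs, the sets $I\cap\bar S_i$ and the payoffs of $i$. This determines the witness run. For a visited $U$ and a non-neighbor $j$, the count in $T_j(U)$ is binomial with mean $|\mathcal{P}(U)|/(4d)$. By~\eqref{eq:chernoff} and $e-1<2$, we get $\prob(T_j(U)>0)\le e^{-M/4}$. So the conclusion of Lemma~\ref{lem:null} holds.

\emph{Neighbors.} For $j\in S_i$, the event $I\cap\bar S_i=\{j\}$ has probability at least $\frac1{4d}(1-\frac1{4d})^d\ge\frac3{16d}$. On this event the noiseless difference is $\theta_{ij}$. A block of level $\ell$ is thus positive with $I\cap\bar S_i=\{j\}$ with probability at least $\prob(|\theta_{ij}|\ge\mu_\ell)/(8d)$. By Lemma~\ref{lem:levels} and~\eqref{eq:chernoff}, there are at least $M$ such blocks, except with probability $e^{-M/4}$.

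Let $F$ count the positive blocks with $I\cap\bar S_i=\emptyset$. Their noiseless difference is zero, so $\E F\le16dM\sum_\ell2^\ell e^{-10\ell}\le dM/100$. By~\eqref{eq:chernoff}, $F\le dM/3$ except with probability $e^{-M/4}$.

Assume that none of these exceptions occurs. Let $R\subseteq S_i$ be nonempty and $U=\bar S_i\setminus R$. Let $P$ count the blocks of $\mathcal{P}(U)$ with $I\cap R\ne\emptyset$. Then $P\ge|R|M$ and $|\mathcal{P}(U)|=P+F$. Some $j\in R$ belongs to $I$ in at least $P/|R|\ge P/(2d)+M/2$ of these blocks. For this $j$,
\[
T_j(U)\ge M/2-M/6-M/4>0 .
\]
Hence the witness run ends at $\bar S_i$, and the actual run follows it as in Section~\ref{sec:witness}. The total failure probability is at most $n(n^2+d+1)e^{-M/4}\le\eta$.
\end{proof}

\section{Proof of Lemma \ref{lem:fano}}\label{app:fano}
\begin{proof}
Consider $D$ games with distinct graphs. Suppose that at every joint action, the answer in each game is within Kullback--Leibler divergence $b$ of the answer of one reference black box. By the chain rule, the divergence between transcripts is at most $Nb$, also for adaptive queries. Fano's inequality then shows that success probability $3/4$ requires
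\begin{equation}\label{eq:fano}
Nb\ge\tfrac34\log D-\log2 .
\end{equation}
Let $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1]$. For $S\subseteq\{2,\dots,n\}$ of size $k$, take $u_1=\Delta\prod_{j\in S}\chi(x_j)$ and all other utilities zero. Each edge has $|\theta_{1j}|=2\Delta$ with probability $1/2$, so Assumption~\ref{ass:strength} holds. With the zero game as reference, $b=\Delta^2/(2\tau^2)$ and $D=\binom{n-1}k$. The case $k=1$ is pairwise and proves the first bound. The case $k=d$ proves claim 3, since $D\ge\max\{n-1,((n-1)/d)^d\}$.
\end{proof}

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}
\begin{proof}
Partition $[0,1]$ into equal cells, let $\chi$ be as in Appendix~\ref{app:fano}, and put $p=4\kappa^{-q}\le1/2$. Give $\lceil n/2\rceil$ players the zero utility, and call the others followers. Independently for each follower $i$, draw a uniform ordered tuple $(j_1,\dots,j_d)$ of distinct non-followers, a fair bit $\omega_i$, and a set $A_i$ containing each cell independently with probability $p$. Let
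\[
u_i(x)=\sum_{k<d}f_{ik}(x_i)\chi(x_{j_k})+\omega_i\frac{\kappa\Delta}2\,\ind\{x_i\in A_i\}\chi(x_{j_d}).
\]
The functions $f_{ik}$ are constant on cells, with independent $\mathcal{N}(0,\Gamma^2)$ values.

The last edge, when present, has clipped moment $(\kappa\Delta)^q|A_i|/2$. This tends in probability to $2\Delta^q$ as the partition is refined. For a fixed partition, all values of all $|f_{ik}|$ exceed $\kappa\Delta$ with probability tending to one as $\Gamma\to\infty$. The other edges then have clipped moment $(\kappa\Delta)^q/2$. So we can fix the partition such that, for all large $\Gamma$, Assumption~\ref{ass:strength} holds with probability at least $0.99$. The method then succeeds with probability at least $0.74$.

Suppose that $N<d\log n/(4p)$, and condition on the queries. Fix a follower $i$ and a cell $a$, and let $n_a$ be the number of queries with $x_i\in a$. On these queries, each $\chi(x_{j_k})$ forms a vector in $\mathbb{R}^{n_a}$. Call $a$ \emph{exposed} if the vector of $j_d$ lies outside the span of the other $d-1$ vectors. Among any $d$ vectors, those that lie outside the span of the others are linearly independent, so there are at most $n_a$ of them. By exchangeability, $a$ is exposed with probability at most $n_a/d$. The expected number of exposed cells is thus at most $N/d$.

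Call $i$ \emph{hidden} if $A_i$ contains no exposed cell. By Jensen's inequality, this has probability at least $(1-p)^{N/d}\ge e^{-2pN/d}\ge n^{-1/2}$. The followers are independent given the queries. For $n\ge n_0$, some follower is therefore hidden with probability at least $0.99$.

Condition also on the tuples and the sets, and let $i$ be the first hidden follower. On the queried points, changing $\omega_i$ from $0$ to $1$ has the same effect as translating the vector of values of the $f_{ik}$ by a fixed vector. This vector does not depend on $\Gamma$. Hence the total variation distance between the two laws of the answers tends to zero as $\Gamma\to\infty$. By bounded convergence, the success probability has limit superior at most $1/2+0.01$, a contradiction. Thus $N\ge d\log n/(4p)=\frac1{16}d\kappa^q\log n$.
\end{proof}

\section{Proof of Lemma \ref{lem:need}}\label{app:need}
\begin{proof}
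The likelihood of a transcript is a product over the players, times a factor that comes from the method and does not depend on the game. The prior is also a product over the players. So the posterior of the bits is
\[
\pi(\omega)=\prod_i\frac{\Lambda_i^{\omega_i}}{1+\Lambda_i}.
\]
The estimate $\widehat\omega$ read from the output equals $\omega$ with probability at least $0.74$. Conditioning on the transcript and the output shows that $\prob(\widehat\omega=\omega,\ \pi(\omega)<1/10)\le1/10$. Hence $\prob(\pi(\omega)\ge1/10)\ge0.64$. By Hoeffding's inequality, for $n\ge n_0$, at least a third of every group is null with probability at least $0.99$. Some value of $\omega$ therefore has $z\ge\sqrt n$ in every group and $\prob(\pi(\omega)\ge1/10\mid\omega)\ge1/2$.

Fix this value and a group. Jensen's inequality gives $W\ge-\log\avg\Lambda_i$. If $\pi(\omega)\ge1/10$, the product of $1+\Lambda_i$ over the null members is at most $10$. Then $\avg\Lambda_i\le9/z$ and $W\ge\log(z/9)$. In all cases $W\ge-\avg\Lambda_i$. For a null member, $\Lambda_i$ is a mixture of likelihood ratio martingales, so $\E[\Lambda_i\mid\omega]=1$. Thus
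\[
\E[W\mid\omega]\ge\tfrac12\log(\sqrt n/9)-1\ge\tfrac15\log n\qquad\text{for }n\ge n_0.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:supply}}\label{app:supply}
\begin{proof}
All expectations are conditional on $\omega$, and $i$ ranges over the null members of the group. View $X_{a,i}$ in~\eqref{eq:LR} as a process that starts at $1$ and is updated after each query. Let $n_a$ be the current number of visits of the hub to cell $a$. A visit to $a$ multiplies $X_{a,i}$ by $\exp(\sqrt\lambda g_i-\lambda/2)$, where the $g_i$ are independent standard Gaussians, independent of the past and of the query. The other cells are unchanged. Hence $X_{a,i}$ and
\[
Y_a=\avg X_{a,i},\qquad V_a=e^{-\lambda n_a}\avg X_{a,i}^2
\]
are martingales that start at $1$.

Put $D=e^{H/16+1}$ and $\bar V=e^{H/4}$. \emph{Freeze} cell $a$ as soon as $n_a\ge k$ or $V_a\ge\bar V$. A star denotes the value at the freezing time, or at time $N$ if the cell is not frozen by then. Up to and including that time, $e^{\lambda n_a}\le e^{\lambda(k+1)}\le D$. Optional stopping gives $\E Y_a^*=1$.

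\emph{Second moments.} An unfrozen cell has $\avg X_{a,i}^2\le D\bar V$. At a visit, the increments of the $X_{a,i}$ are conditionally independent, with variances $X_{a,i}^2(e^\lambda-1)\le2\lambda X_{a,i}^2$. Each query visits one cell, so summing over the queries gives
\begin{equation}\label{eq:second}
\sum_a\E\avg(X_{a,i}^*-1)^2\le2\lambda D\bar VN,\qquad
\sum_a\E(Y_a^*-1)^2\le\frac{2\lambda D\bar VN}{z}.
\end{equation}

\emph{Large values of $V_a$.} A visit multiplies $V_a$ by a convex combination of the variables $\exp(2\sqrt\lambda g_i-2\lambda)$, with weights determined by the past. By concavity of the logarithm, $\log V_a$ decreases by at most $2\lambda$ in conditional expectation. Let $\varphi(v)=v-1-\log v\ge0$. As $V_a$ is a martingale, we get $\sum_a\E\varphi(V_a^*)\le2\lambda N$. Since $\varphi(v)\ge v/2$ for $v\ge6$, and $\bar V\ge e^2>6$,
\[
\sum_a\E\big[V_a^*\,\ind\{V_a^*\ge\bar V\}\big]\le4\lambda N .
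\]
If $V_a^*\ge\bar V$, the Cauchy--Schwarz inequality gives $1+Y_a^*\le2\sqrt{DV_a^*}\le2V_a^*\sqrt{D/\bar V}$. Therefore
\begin{equation}\label{eq:early}
\sum_a\E\big[(1+Y_a^*)\,\ind\{V_a^*\ge\bar V\}\big]\le8\lambda N\sqrt{D/\bar V}.
\end{equation}

\emph{Cells with many visits.} Let $\mathcal{J}$ be the set of cells visited at least $k$ times, so that $|\mathcal{J}|=J$. For a non-adaptive method, $Y_a^*$ has mean one given the queries, and so $\E\sum_{a\in\mathcal{J}}(1+Y_a^*)=2\,\E J$. If instead $z\ge2^H$, we use $1+Y\le3+(Y-1)^2$ and~\eqref{eq:second}. In both cases,
\begin{equation}\label{eq:late}
\E\sum_{a\in\mathcal{J}}(1+Y_a^*)\le3\,\E J+2\lambda D\bar VN2^{-H}.
\end{equation}

\emph{Summing the evidence.} By~\eqref{eq:LR}, $W=\sum_aW_a$ with $W_a=-\avg\log(1+p(X_{a,i}-1))$, evaluated at time $N$. For a cell that is never frozen, use $-\log(1+t)\le-t+t^2$, valid for $t\ge-1/2$. For a frozen cell, whatever happens later, $W_a\le-\log(1-p)\le2p=-p(Y_a^*-1)+p(1+Y_a^*)$. So for every cell,
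\[
W_a\le-p(Y_a^*-1)+p^2\avg(X_{a,i}^*-1)^2+p(1+Y_a^*)\big(\ind\{V_a^*\ge\bar V\}+\ind\{a\in\mathcal{J}\}\big).
\]
The first term has mean zero. By~\eqref{eq:second}, \eqref{eq:early}, \eqref{eq:late} and $p\le2^{-H}$,
\[
\E W\le3p\,\E J+p\lambda N\Big(4D\bar V2^{-H}+8\sqrt{D/\bar V}\Big).
\]
Finally, $D\bar V2^{-H}=e^{1+5H/16}2^{-H}$ and $\sqrt{D/\bar V}=e^{1/2-3H/32}$ are both $\mathcal{O}(e^{-H/12})$.
\end{proof}

\section{Proof of Corollary \ref{cor:fourier}}\label{app:fourier}
\begin{proof}
\emph{Claim 1.} Let $x$ and $x'$ be independent with law $\nu^n$. Fix an edge, and let $b\ge\bmin$ be the largest absolute value of its centered coefficients, attained at index $k$. Centering and orthonormality give $\E[\theta_{ij}\psi_k(x_i,x'_j)]=\beta_{ijk}$, so $\E|\theta_{ij}|\ge b/\pb$.

Only centered terms contribute to $\theta_{ij}$. Their absolute coefficients sum to at most $\min\{rb+\delta,C\}\le b\bar r$, so $|\theta_{ij}|\le2\pb b\bar r$. Take $q=1$, $\Delta=\bmin/\pb$ and $\kappa=2\pb^2\bar r\ge2$. Then
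\[
\min\{|\theta_{ij}|,\kappa\Delta\}\ge(\bmin/b)\,|\theta_{ij}|,
\]
and the right side has mean at least $\Delta$. So Theorem~\ref{thm:main} applies with $\tau=\sigma C$. For the second bound, no player has more than $C/\bmin$ in-neighbors, so we may assume $d\le C/\bmin$.

\emph{Claim 2.} Take actions in $[0,1]$, the basis function $\psi_1(a,b)=\chi(b)$, and Gaussian basis noise. Consider the games $u_1=\frac C2\chi(x_2)+\bmin\chi(x_j)$ for $j=3,\dots,n$, with all other utilities zero. The noise of player $1$ has variance $\sigma^2(C^2/4+\bmin^2)$ in all of them. Use the reference black box with the same variance and mean $\frac C2\chi(x_2)$. The divergence per query is at most $2\bmin^2/(\sigma^2C^2)$, and~\eqref{eq:fano} gives the claim.

\emph{Claim 3.} Query $N'$ independent points from $\nu^n$, where $N'$ is the stated number with a large constant. Fix $i$ with $S_i\ne\emptyset$. The distinct functions among $\psi_k(x_i,x_j)$, $j\in S_i$, $k\ge1$, are orthonormal under $\nu^n$. For two different neighbors, this follows by conditioning on $x_i$. Let $\phi$ be the vector of those with $k\le r$, and let $D\le rd$ be its length. Then $u_i=\inner{\alpha}{\phi}+f$ for some vector $\alpha$, where $|f|\le\pb\delta\le\epsilon/2$ and $\E[f\phi]=0$.

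Write $\widehat\E$ for the sample average and $\widehat\Sigma=\widehat\E[\phi\phi^\top]$. With probability at least $1-\eta/n$, the following three bounds hold entrywise:
\[
|\widehat\Sigma-\mathrm{Id}|\le\frac1{2D},\qquad|\widehat\E[f\phi]|\le\frac{\epsilon}{8\pb D},\qquad|\widehat\E[w_i\phi]|\le\frac\epsilon{8\pb D}.
\]
The first two follow from Hoeffding's inequality and a union bound, as the summands are bounded by $\pb^2$ and $\pb\epsilon/2$. For the third, condition on queries that satisfy the first. Each entry is then sub-Gaussian with squared parameter at most $3\tau^2/(2N')$.

The first bound implies that $\widehat\Sigma^{-1}$ has $\ell_\infty$-operator norm at most $2$. The least squares estimate satisfies $\widehat\alpha-\alpha=\widehat\Sigma^{-1}\widehat\E[(f+w_i)\phi]$, so $\norm{\widehat\alpha-\alpha}_\infty\le\epsilon/(2\pb D)$. Hence $\widehat u_i=\inner{\widehat\alpha}\phi$ is within $\epsilon/2+\epsilon/2$ of $u_i$ everywhere. A union bound over the players completes the proof.
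\end{proof}

\section{Proof of Proposition \ref{prop:passive}}\label{app:passive}
\begin{proof}
Let $b(t)\in\mathbb{F}_2^H$ be the first $H$ binary digits of $t$. Draw $j\in\{2,3\}$ and $k\in\mathbb{F}_2^H$ uniformly. Put $u_1=(-1)^{k\cdot b(x_j)}$ and $u_2=u_3=0$. This game belongs to the class unless $k=0$.

With probability at least $1-2^{N+1-H}$, the $N$ digit vectors of player $2$ are linearly independent, and so are those of player $3$. Given such actions, the payoffs of player $1$ are independent uniform signs for both values of $j$. So the success probability is at most $1/2+2^{N+1-H}$. For large $H$ this is less than the value $\frac34(1-2^{-H})$ that the guarantee would imply.
\end{proof}

\end{document}
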